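# Round and Message Lower Bounds for the Core of a Housing Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much interaction is needed to find the *core* of a housing market with $n$ agents and strict preferences. If the preference lists are split evenly between two parties, the top trading cycle algorithm finds the core with $O(n\log n)$ bits of communication in $2n$ rounds.

We first show that with $R$ rounds, where $2\le R\le n/\log^{50}n$, the optimal communication is $\Theta(n^2\log(n/R))$ bits. The lower bound holds for bounded-error randomized protocols, and the upper bound is deterministic. Thus, for fixed $\varepsilon>0$, no protocol with $n^{1-\varepsilon}$ rounds beats sending all the lists by more than a constant factor.

We then turn to synchronous networks with $O(\log n)$-bit messages. In a complete network, an algorithm with $n^{1-\varepsilon}$ rounds must send $\Omega(n^2)$ messages, while the optimum for $O(n)$ rounds is $\Theta(n^2/\log n)$. On a path whose links carry one message per round, the core needs $n^2/\mathrm{polylog}\,n$ rounds. Finally, a streaming algorithm with $n\,\mathrm{polylog}\,n$ bits of memory needs $n/\mathrm{polylog}\,n$ passes.

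## 1 Introduction

The *housing market* of Shapley and Scarf [16] is a basic model of exchange without money. Each of $n$ agents owns one house and ranks all the houses. A matching is in the *core* if no group of agents would rather trade on its own. With strict preferences there is exactly one such matching [15], and Gale's *top trading cycle* (TTC) algorithm finds it. When the lists are held by different people or machines, the main costs of this algorithm are communication and waiting for replies.

Zheng and Garg [18] study the parallel and distributed complexity of the core. They prove that computing it is **CC**-hard, and they implement TTC in a complete network with $O(n)$ rounds and $O(n^2)$ messages. They give no lower bound for either measure. We ask how far these two bounds can be improved.

Lower bounds on total two-party communication say little about this question. Stable marriage needs $\Omega(n^2)$ bits in any number of rounds [7], but TTC has a protocol with $\tilde O(n)$ bits, as Gonczarowski and Thomas [8] observe. Their quadratic lower bounds for TTC concern other tasks, such as describing the effect of one agent's report. A bound for computing the core must take rounds into account.

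Such bounds are known for other problems. For approximate matching, Dobzinski, Nisan and Oren [4] treat one round, and Alon et al. [1] show that $\Omega(\log\log n)$ rounds are needed with short messages. For streaming with $\tilde O(n)$ memory, variants of pointer chasing [12] give $\tilde\Omega(n^{1/5})$ passes for the lexicographically first maximal independent set [2] and $\tilde\Omega(n^{1/3})$ passes for graph degeneracy [3]. These two problems also have $\tilde O(n)$-bit protocols. For the core of a housing market we obtain $\tilde\Omega(n)$ passes, and we determine the communication up to a constant factor.

Our proof builds a market in which the recent trades decide which agents are asked next, and which two houses each must choose between. The analysis uses *alternating extraction*, which Dziembowski and Pietrzak [6] introduced and applied to round lower bounds. The extractor is Trevisan's [17], made locally computable in the manner of Lu [10].

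Two further difficulties arise in a housing market. First, an agent leaves as soon as she trades, so the market must reach an arbitrary agent while using up few others. Second, preference lists are consumed from the top. Each phase of the market therefore depends on a small, known part of the input, and a protocol can afford to reveal many such parts completely. The proof has to pass over these phases.

Our results are the following.

- For $2\le R\le n/\log^{50}n$, the $R$-round two-party communication complexity of the core is $\Theta(n^2\log(n/R))$ (Theorems 13 and 14).
- In a complete network, $n^{1-\varepsilon}$ rounds force $\Omega(n^2)$ messages of $O(\log n)$ bits (Corollary 15). With $O(n)$ rounds and point-to-point messages, the message bound of [18] can be improved by a factor $\Theta(\log n)$ and no more (Theorem 16).
- With $O(\log n)$ bits per link and round, the core takes $\tilde\Theta(n^2)$ rounds on a path and $\tilde\Theta(n^{3/2})$ rounds on a square grid (Corollary 17). With $\tilde O(n)$ memory it takes $\tilde\Theta(n)$ streaming passes (Corollary 18).

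Section 2 fixes the definitions. Section 3 proves the two-party bounds, and Section 4 treats networks and streams. Section 5 lists open problems.

## 2 Preliminaries

A housing market has $n$ agents, each with one house and a strict order on all houses. We use the same name for an agent and for the house she initially owns. Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. We have not optimized the powers of $\log n$.

**Definition 1** (Core). A set of agents *blocks* a matching if its members can redistribute their initial houses so that none is worse off than in the matching and at least one is better off. The core consists of the matchings that no set blocks.

Let every remaining agent point to her favourite remaining house. A cycle of these pointers, possibly a loop, is a *top trading cycle*. To *remove* it, we give each of its agents the house she points to and delete these agents and houses.

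**Lemma 2** ([15, 16]). *The core contains a single matching. It is obtained by removing top trading cycles one at a time, in any order.*

A standard implementation, which we call *path following*, keeps a path of agents, each pointing to the next. It asks the last agent for her favourite remaining house. The answer either extends the path or closes a cycle, which is removed. An empty path is restarted at any remaining agent. Each kind of answer occurs at most $n$ times, so $2n$ questions suffice.

**Definition 3** (Two-Party Core Problem). Alice holds the lists of the first $\lfloor n/2\rfloor$ agents, and Bob holds the others. They share random bits and speak alternately. Each turn is one *round*. At the end, each party outputs the houses that the core gives to that party's agents. The *cost* is the worst-case number of bits sent.

As usual, turns are self-delimiting, so a deterministic protocol of cost $B$ has at most $2^B$ transcripts. Path following has at most $2n$ rounds and cost $O(n\log n)$.

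For finite random variables $Y$ and $Z$, let $p(Y\mid Z)$ be the random variable that equals $\Pr[Y=y\mid Z=z]$ when $Y=y$ and $Z=z$.

**Lemma 4.** *Let $\lambda\ge1$. Each of the following inequalities fails with probability at most $1/\lambda$.*

1. *$p(Y\mid Z)\le\lambda\,p(Y\mid Z')$, where $Z$ is a function of $Z'$.*
2. *$p(Y\mid Z,H)\le\lambda 2^h\,p(Y\mid Z)$, where $H$ takes at most $2^h$ values for each value of $Z$.*

*Proof.* We have $\mathbb E[p(Y\mid Z)/p(Y\mid Z')]\le1$. We also have $p(Y\mid Z,H)\le p(Y\mid Z)/p(H\mid Z)$ and $\mathbb E[1/p(H\mid Z)]\le2^h$. Apply Markov's inequality. ∎

## 3 Communication Complexity of Housing Markets

In this section we construct the hard markets, prove the lower bound, and give a protocol that matches it.

### 3.1 A Housing Market for Evaluating Circuits

Our markets have a sequence of *clock agents* $c_1,c_2,\dots$. Every agent has a *proper list*, possibly empty, which contains no clock agent. Her preference order is her proper list, then $c_1,c_2,\dots$, then all other houses. The graph with an arc from each agent to each member of her proper list will be acyclic.

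The $i$-th *pulse* starts at $c_i$. It repeatedly moves to the first remaining agent on the current agent's proper list, and it stops when there is none. All visited agents are then deleted. Since $c_1,\dots,c_{i-1}$ are already gone, the last visited agent points to $c_i$. Hence every pulse is a top trading cycle, and by Lemma 2 its trades belong to the core. *Sending a pulse to a list* means adding a clock agent with that proper list.

**Bits.** A bit is stored in a chain $b_1,\dots,b_f$, where $f\ge1$ is at least the number of times it is read. The proper list of $b_1$ is empty, and that of $b_i$ is $(b_{i-1})$ for $i>1$. The bit is initially 1. Before any reading, it can be set to 0 by a pulse that enters $b_f$ and so deletes the whole chain.

The $i$-th reading uses the copy $b_i$, and it can delete only $b_1,\dots,b_i$. Thus $b_i$ is present at the $i$-th reading exactly when the bit is 1.

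**Conditional pulses.** Send a pulse to a list consisting of a copy of a bit followed by a list $\Lambda$. The pulse proceeds to $\Lambda$ exactly when the bit is 0.

**NOR gates.** Let $x_1,\dots,x_k$ be copies of the input bits, and let $b_f$ be the last agent of the output chain. Add an agent $v$ with an empty proper list and an agent $u$ with proper list $(v,b_f)$. Send three pulses, to the lists
$$(x_1,\dots,x_k,u),\qquad (v),\qquad (u).$$
If some input is present, the first pulse misses $u$, the second deletes $v$, and the third passes through $u$ and sets the output to 0. Otherwise the first pulse deletes $u$ and $v$, and the output stays 1. The third clock agent keeps her own house exactly when the output is 1.

We can therefore evaluate any Boolean circuit with a number of agents linear in its number of gates and wires, and make any pulse conditional on a computed bit.

### 3.2 A Router for Reaching an Arbitrary Agent

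Let $N=2^d$. A *router* is a complete binary tree with one agent at each of its $N$ leaves. A node of height $j$ has $3j+1$ ordered *ports*, each of which is a list of agents. The only port of a leaf is the list containing its agent.

A *command* for a node is a binary string with one position per port. It is delivered by sending one pulse to each port marked 1, in order. For the address of a leaf relative to a node, define
$$\mathrm{cmd}(\text{empty})=1,\qquad \mathrm{cmd}(bx)=b\cdot\mathrm{cmd}(x)\cdot1\cdot(1-b),$$
where $b$ is a bit and the dots denote concatenation.

Consider a node of height $j\ge1$. Each of its children has $w=3j-2$ ports. A *relay* to a child consists of agents $r_1,\dots,r_{w+1}$. The proper list of $r_1$ is empty. For $i\in[w]$, the proper list of $r_{i+1}$ is $r_i$ followed by port $i$ of the child.

Let $\kappa_j=\lceil2^j/d^2\rceil$. The node has a sequence of $2\kappa_j$ relays, which lead alternately to child 0 and child 1. Let $E_i$ list the agents $r_i$ of these rel, in sequence. The ports of the node are
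$$E_{w+1},\ E_1,\dots,E_w,\ E_{w+1},\ E_{w+1}.$$

**Lemma 5.** *The router has $O(N)$ agents. Suppose that a node of height $j\ge1$ receives only commands of the form $\mathrm{cmd}(bx)$. For each of the first $\kappa_j$ of them, it delivers $\mathrm{cmd}(x)$ to child $b$ and nothing to the other child. After that it delivers nothing.*

*Proof.* The relays contain $\sum_{j=1}^d (N/2^j)\,2\kappa_j(3j-1)=O(N)$ agents.

Suppose that an initial segment of the node's relays is gone and the others are intact. Send pulses to $E_{s_1},\dots,E_{s_k},E_{w+1}$, where $s_1<\dots<s_k\le w$ and $k\ge0$. They all enter the first intact relay. The first pulse runs down to $r_1$ and stops. For $i\in[k]$, the $(i+1)$-st pulse runs down to $r_{s_i+1}$, finds $r_{s_i}$ gone, and proceeds to port $s_i$ of the child. The child thus receives pulses at ports $s_1,\dots,s_k$, and the relay is completely deleted. In particular, a single pulse to $E_{w+1}$ deletes a relay and delivers nothing.

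So $\mathrm{cmd}(0x)$ sends $\mathrm{cmd}(x)$ through the first relay of a pair and deletes the second. Likewise, $\mathrm{cmd}(1x)$ deletes the first and sends $\mathrm{cmd}(x)$ through the second. Each command uses exactly one of the $\kappa_j$ pairs. ∎

A leaf serves one command, which agrees with $\kappa_0=1$.

### 3.3 A Hard Distribution of Housing Markets

Let $V$ be a power of two with $V\ge d$ and $V^{48}\le N/4$. Put
$$K=V^{24},\qquad L=N/K^2,\qquad C=NK^2,\qquad \ell=Vd^2,\qquad\lambda=N^4.$$
Choose a prime $P$ between $3d\ell$ and $6d\ell$, and put $m=P^2$ and $T=m\ell$. Then $T\le36V^{11}$, so $T^2=o(K)$. All estimates are for $N\to\infty$, uniformly in $V$.

A *table* is a map $x:[N]\times[K]\times[K]\to[V]$. It has $C$ cells. A *sample* is a tuple $(a,\beta,i,j)\in[N]\times[K]\times[K]\times[V]$. Its *value* in $x$ is 1 if $x(a,\beta,i)\le j$, and 0 otherwise. We specify a sample by $3d$ bits, reading its four fields from consecutive bits and ignoring any surplus.

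A *state* $\sigma\in\{0,1\}^m$ assigns a bit to each point of the plane $\mathbb F_P^2$. There are $m$ non-vertical lines. On each of them, cut the first $3d\ell$ bits into $\ell$ segments, each specifying a sample. A state thus specifies $T$ samples, listed in a fixed order, and any two of their segments share at most one point. Let $\mathrm{Ext}(x,\sigma)\in\{0,1\}^m$ record, for each line, the parity of the values of its samples.

**Inputs.** Let $X_0\in\{0,1\}^m$ and the tables $X_1,\dots,X_L$ be independent and uniform. Alice owns $X_t$ for odd $t$, and Bob owns it for even $t$. Let $g_1,\dots,g_L$ be independent uniformly random affine maps from $\mathbb F_2^m$ to itself. These maps are public.

**Agents.** Each party has a router, whose leaves are that party's $N$ *table agents*. The market runs in phases $t=1,\dots,L$, and phase $t$ belongs to the owner of $X_t$. Each phase has its own *blocks* $\beta=1,\dots,K$. A block consists of new agents $h_1,\dots,h_K$ and $\theta_1,\dots,\theta_V$, all with empty proper lists.

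The proper list of table agent $a$ contains all blocks of her party's phases, ordered by $t$ and then by $\beta$. Within block $\beta$ of phase $t$, she lists for $j=1,\dots,V$ in turn all $h_i$ with $X_t(a,\beta,i)=j$, followed by $\theta_j$. Hence
$$a\text{ prefers }h_i\text{ to }\theta_j\iff X_t(a,\beta,i)\le j.$$

**Pulses.** The first $m$ clock agents write the state $\sigma_1=X_0$ into $m$ bits, each by entering or not entering a chain. Phase $t$ then performs the following steps for $\beta=1,\dots,K$.

> **Step 1.** A circuit selects the first sample $(a,\beta,i,j)$ of $\sigma_t$ that names block $\beta$, if there is one.
>
> **Step 2.** Conditional pulses delete all agents of the block except $h_i$ and $\theta_j$. If no sample was selected, they delete the whole block.
>
> **Step 3.** If a sample was selected, conditional pulses deliver $\mathrm{cmd}(a)$ to the root of the owner's router.
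>
> **Step 4.** A NOR gate reads $h_1,\dots,h_K$ as its input copies. Its output is the *answer* to the selected sample. A pulse is then sent to $(\theta_1,\dots,\theta_V)$.

Samples that are never selected get the answer 0. Let $F_t\in\{0,1\}^m$ record, for each line, the parity of the answers to its samples. At the end of the phase a circuit computes
$$\sigma_{t+1}=g_t(\sigma_t)\oplus F_t,$$
with every bit produced by a NOR gate.

Bob holds the lists of his table agents and of the first $m$ clock agents. Alice holds all other lists. For fixed maps $g_t$, each party's lists depend only on that party's inputs. The proper lists are acyclic: their arcs lead down chains and routers, from a gate to its output chain or its agent $v$, and from table agents to blocks. No arc enters a clock agent.

Call a phase *clean* if each of its samples is selected and its command reaches a table agent who is still present. Write $H_t=(\sigma_1,\dots,\sigma_t)$, with $H_0$ empty.

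**Lemma 6.** *The market has the following properties.*

1. *It has $O(N)$ agents.*
2. *$F_t$ is a fixed function of $H_t$ and $X_t$, defined for every sequence $H_t$ of states. If phase $t$ is clean, then $F_t=\mathrm{Ext}(X_t,\sigma_t)$.*
3. *The core houses of Alice's agents determine $\sigma_2,\dots,\sigma_{L+1}$.*
4. *Each phase is clean with probability $1-o(1)$.*

*Proof.* (1) For one block, selecting the sample, forming the command and recording the answer take $O(Td)$ gates and wires. The decoders for Step 2 take $O(K)$. The state update takes $O(T+m^2)$. A phase therefore uses $O(K^2)$ agents, and $LK^2=N$. Lemma 5 accounts for the routers.

(2) Step 4 deletes whatever remains of its block. So when a pulse reaches $a$ in Step 3, her first remaining choice is $h_i$ or $\theta_j$. She takes $h_i$ exactly when the sample has value 1, and then the NOR gate outputs 1. If the command reaches no table agent, $h_i$ remains and the answer is 0. By Lemma 5, whether a command succeeds depends only on the sequence of commands so far, which $H_t$ determines.

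(3) The third clock agent of a NOR gate reveals its output.

(4) Over the choice of the inputs and the affine maps, $\sigma_t$ is uniform given $H_{t-1}$. Two segments of $\sigma_t$ share at most one bit, so they name the same block with probability at most $2/K$. Hence all samples of the phase are selected, except with probability $T^2/K$.

Fix a sample of phase $t$ and a height $j\in\{0,\dots,d\}$. Any other sample of this or an earlier phase has its address below the same node of height $j$ with probability at most $2^{j+1}/N$. By Markov's inequality, at least $\kappa_j$ of them do so with probability at most
$$\frac{LT\,2^{j+1}}{N\kappa_j}\le\frac{2Td^2}{K^2}.$$
A command can fail only if this happens for some $j$. So the phase is unclean with probability at most $T^2/K+2T^2d^2(d+1)/K^2=o(1)$. ∎

### 3.4 An Extractor Based on Preference Comparisons

The next lemma is Trevisan's argument [17], applied to comparisons.

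**Lemma 7.** *Let $q$ assign to each table a weight in $[0,V^{-C/2}]$, with total weight $|q|\le1$. Define*
$$\mathrm{err}_q(\sigma)=\sum_{y\in\{0,1\}^m}\Big|\,q\{x:\mathrm{Ext}(x,\sigma)=y\}-2^{-m}|q|\,\Big|.$$
*For a uniform state $\sigma$, we have $\mathbb E\,\mathrm{err}_q(\sigma)\le\lambda^{-7}$.*

*Proof.* Let $e(x,z)$ be the output bit of a line that carries the bits $z$. Suppose that $x$ and $x'$ differ in at least $C/4$ cells. A uniform sample has different values in them with probability between $1/(4V)$ and $1-1/V$. The $\ell$ samples on a line are independent, so
$$\big|\mathbb E_z(-1)^{e(x,z)+e(x',z)}\big|\le(1-1/(2V))^\ell\le\exp(-d^2/2).$$
For a fixed $x$, the tables that differ from it in fewer than $C/4$ cells have total weight at most $2^CV^{C/4}V^{-C/2}\le2^{-C}$. Taking second moments, every set $\mathcal A$ of tables satisfies
$$\mathbb E_z\Big|\sum_{x\in\mathcal A}q(x)(-1)^{e(x,z)}\Big|\le2^{-C/2}+q(\mathcal A)\exp(-d^2/4).\tag{1}$$

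Replacing the output bits by uniform bits one at a time gives
$$\mathrm{err}_q(\sigma)\le\sum_{i=1}^m\ \sum_{y\in\{0,1\}^{i-1}}\Big|\sum_{x:\ \mathrm{Ext}_{<i}(x,\sigma)=y}q(x)(-1)^{\mathrm{Ext}_i(x,\sigma)}\Big|.$$
Fix $i$ and the bits of $\sigma$ outside line $i$, and let $z$ be the bits on that line. Each earlier output depends on $x$ and on at most one bit of $z$. Classify the tables by their earlier outputs under both values of that bit. There are at most $4^m$ classes. They do not depend on $z$, and for every $z$ the string $\mathrm{Ext}_{<i}$ is constant on each class.

By the triangle inequality and (1), term $i$ has expectation at most $4^m2^{-C/2}+\exp(-d^2/4)$. Since $m\le\sqrt N$ and $C\ge N$, the sum over $i$ is $N^{-\omega(1)}$. ∎

We say that an implication between events holds *almost always* if the probability that its premise holds and its conclusion fails is $O(1/\lambda)$. All probabilities refer to the original space. We never condition on the premises.

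**Lemma 8.** *Let $X$ be a random table that is independent of $W$ given $Z$. Let $S$ and $G$ be $m$-bit functions of $(W,Z)$, and let $Y$ be any $m$-bit random variable. Almost always, the conditions*
$$Y=G\oplus\mathrm{Ext}(X,S),\qquad p(X\mid Z)\le V^{-C/2},\qquad p(S\mid Z)\le\lambda^62^{-m}$$
*together imply $p(Y\mid W,Z)\le\lambda2^{-m}$.*

*Proof.* Fix $Z=z$. Let $q(x)=\Pr[X=x\mid z]$ if this is at most $V^{-C/2}$, and let $q(x)=0$ otherwise.

Now fix $W=w$. This fixes $G$ and $S=s$ without changing the law of $X$. At most $2^m/\lambda$ values $y$ have $\Pr[Y=y\mid w,z]>\lambda2^{-m}$. The probability that $q(X)>0$ and $G\oplus\mathrm{Ext}(X,s)$ is one of these values is at most $1/\lambda+\mathrm{err}_q(s)$.

Sum over those $w$ for which $\Pr[S=s\mid z]\le\lambda^62^{-m}$, weighted by their probabilities. By Lemma 7, the result is at most $1/\lambda+\lambda^6\lambda^{-7}=2/\lambda$. ∎

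### 3.5 A Lower Bound for Protocols with Few Rounds

Fix a deterministic protocol with an even number $R\le L/8$ of rounds, in which Alice speaks first. Suppose that its cost is at most
$$B=\frac{N^2\log V}{200}=\frac{LC\log V}{200}.$$
Let $\Pi_r$ be the transcript of the first $r$ rounds. In this subsection, every expression $p(\cdot\mid\cdot)$ and every independence statement is also conditioned on $g_1,\dots,g_L$.

Let $I_t$ be the entire input of the owner of $X_t$, so that $I_{t+1}$ denotes the input of the other party. Let $I_t^<$ and $I_t^>$ be the parts of $I_t$ with indices below and above $t$. Let $X_{<t}$ and $X_{>t}$ be the corresponding parts of both inputs together.

The inputs consistent with a transcript form a product set. By Lemma 6(2), fixing one more state restricts only one party's input. Therefore
$$\text{the two inputs are independent given }(\Pi_r,H_t),\text{ for all }r\text{ and }t\ge0.\tag{2}$$

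Call a phase $t\in[L]$ *good* if it is clean and, for every $r\in\{0,\dots,R\}$,
$$p(X_t\mid\Pi_r,X_{<t})\le V^{-3C/4}\qquad\text{and}\qquad p(X_t\mid\Pi_r,X_{>t})\le V^{-3C/4}.\tag{3}$$
The second inequality will let us enter a stretch of revealed phases, and the first will let us leave it. Divide the phases into $L/4$ consecutive *windows* of four. A window is good if all its phases are good.

**Lemma 9.** *With probability $1-o(1)$, at least $L/8$ windows are good.*

*Proof.* Put $\delta_t(r)=\log\big(V^Cp(X_t\mid\Pi_r,X_{<t})\big)$, so that $\delta_t(0)=0$. By Lemma 4 and the chain rule, with probability $1-o(1)$ we have $\delta_t(r)\le\delta_t(R)+\log\lambda$ for all $t$ and $r$, and also
$$\sum_{t=1}^L\delta_t(R)=\log\big(V^{CL}p(X_1,\dots,X_L\mid\Pi_R,X_0)\big)\le B+\log\lambda.$$
The numbers $\delta_t(R)+\log\lambda$ are then nonnegative, and their sum is at most $B+(L+1)\log\lambda$. A phase that violates the first inequality of (3) contributes more than $(C/4)\log V$. There are thus at most $L/50+o(L)$ such phases.

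The chain rule in the reverse order, without $X_0$, gives the same bound for the second inequality. By Lemma 6(4) and Markov's inequality, at most $L/25$ phases are unclean with probability $1-o(1)$. In total, at most $L/8$ phases are not good. ∎

For $t\in\{0,\dots,L\}$, define the events
$$\begin{aligned}
\mathrm{Hid}(t,r):&\quad p(\sigma_{t+1}\mid\Pi_r,H_t,I_{t+1},I_t^>)\le\lambda2^{-m},\\
\mathrm{Weak}(t,r):&\quad p(\sigma_{t+1}\mid\Pi_r,H_t,I_{t+1})\le\lambda^22^{-m}.
\end{aligned}$$
Both say that the other party cannot predict the result of phase $t$. In the first event, that party is also shown all later tables. By Lemma 4(1), $\mathrm{Hid}(t,r)$ almost always implies $\mathrm{Weak}(t,r)$.

**Lemma 10.** *Fix $t\ge1$ and $r$. Almost always, if $\mathrm{Weak}(t-1,r)$ holds and phase $t$ is good, then $\mathrm{Hid}(t,r)$ holds.*

*Proof.* Put $Z=(\Pi_r,H_{t-1},I_t^>)$ and $W=I_{t+1}$. By (2), $X_t$ is independent of $W$ given $Z$. The state $\sigma_t$ is a function of $(W,Z)$, because $W$ contains $X_{t-1}$.

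By Lemma 4(1), $\mathrm{Weak}(t-1,r)$ almost always gives $p(\sigma_t\mid Z)\le\lambda^32^{-m}$. The string $H_{t-1}$ has at most $mL\le N$ bits. So Lemma 4(2), together with (2) and (3), almost always gives
$$p(X_t\mid Z)\le\lambda2^Np(X_t\mid\Pi_r,I_t^>)=\lambda2^Np(X_t\mid\Pi_r,X_{>t})\le V^{-C/2}.$$
The phase is clean, so $\sigma_{t+1}=g_t(\sigma_t)\oplus\mathrm{Ext}(X_t,\sigma_t)$. Lemma 8 now yields $p(\sigma_{t+1}\mid W,Z)\le\lambda2^{-m}$. Since $(W,Z)$ determines $H_t$, this is $\mathrm{Hid}(t,r)$. ∎

The next lemma assumes nothing about the phases between $t$ and $u$. The affine maps keep the state unpredictable even if all their tables have been revealed.

**Lemma 11.** *Fix $r$ and $t<u$ with $u-t$ odd. Almost always, if $\mathrm{Hid}(t,r)$ holds and phase $u$ is good, then $\mathrm{Weak}(u,r)$ holds.*

*Proof.* Put $Z_0=(\Pi_r,H_t,I_{t+1},I_t^>)$. For a state $y$, let $\varphi(y)$ be the value of $\sigma_u$ obtained by keeping $H_t$, setting $\sigma_{t+1}=y$, and applying the state updates of the later phases. By Lemma 6(2), $Z_0$ and the affine maps determine $\varphi$. Let $\Gamma$ be the number of ordered pairs $(y,y')$ with $\varphi(y)=\varphi(y')$.

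We first bound $\mathbb E\,\Gamma$. Fix the inputs and $g_1,\dots,g_t$, and follow the runs from two different states. At a phase $v>t$, the states and answers of both runs depend only on maps before $g_v$. If the two states differ, the difference of their images under $g_v$ is uniform. The next states then agree with probability $2^{-m}$. Hence
$$\mathbb E\,\Gamma\le2^m+2^{2m}(u-t-1)2^{-m}\le L2^m.$$

Given $Z_0$ and the maps, let $\mathcal S$ be the set of values of $\sigma_u$ whose conditional probability exceeds $\lambda^52^{-m}$. Then $|\mathcal S|\le2^m\lambda^{-5}$. By Cauchy–Schwarz, the conditional probability that $\mathrm{Hid}(t,r)$ holds and $\sigma_u\in\mathcal S$ is at most
$$\lambda2^{-m}|\varphi^{-1}(\mathcal S)|\le\lambda2^{-m}\sqrt{|\mathcal S|\,\Gamma}.$$
The expectation of the right side is at most $\sqrt{L/\lambda^3}\le1/\lambda$. So $\mathrm{Hid}(t,r)$ almost always implies $p(\sigma_u\mid Z_0)\le\lambda^52^{-m}$.

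Now put $Z=(\Pi_r,I_u^<)$ and $W=I_{u+1}$. Since $u-t$ is odd, $I_u=I_{t+1}$, and $Z$ is a function of $Z_0$. Lemma 4(1) almost always gives $p(\sigma_u\mid Z)\le\lambda^62^{-m}$. The pair $(W,Z)$ contains $X_{<u}$, so it determines $H_u$. By (2), $X_u$ is independent of $W$ given $Z$, and by (3),
$$p(X_u\mid Z)=p(X_u\mid\Pi_r,X_{<u})\le V^{-C/2}.$$
Phase $u$ is clean, so Lemma 8 almost always gives $p(\sigma_{u+1}\mid W,Z)\le\lambda2^{-m}$. Finally, $(\Pi_r,H_u,I_{u+1})$ is a function of $(W,Z)$, and Lemma 4(1) gives $\mathrm{Weak}(u,r)$. ∎

**Lemma 12.** *Alice's output is correct with probability $o(1)$.*

*Proof.* Consider the implications of Lemmas 10 and 11, and those from $\mathrm{Hid}$ to $\mathrm{Weak}$, for all choices of indices. There are $O(N^3)$ of them, and $\lambda=N^4$. With probability $1-o(1)$, they all hold and, by Lemma 9, at least $R$ windows are good.

On this event we construct indices $t_r\equiv r\pmod2$ such that $\mathrm{Hid}(t_r,r)$ holds and, for $r\ge1$, $t_r$ lies in the $r$-th good window. Take $t_0=0$. The event $\mathrm{Hid}(0,0)$ holds because $\sigma_1=X_0$ is uniform and independent of the tables.

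Suppose that $t_r$ has been chosen and $r<R$. The speaker in round $r+1$ has input $I_{t_r+1}$, which is already in the conditioning. So $\mathrm{Hid}(t_r,r+1)$ holds. Among the first two phases of the next good window, choose $u$ with $u-t_r$ odd. For the transcript $\Pi_{r+1}$, we obtain
$$\mathrm{Hid}(t_r)\Rightarrow\mathrm{Weak}(u)\Rightarrow\mathrm{Hid}(u+1)\Rightarrow\mathrm{Weak}(u+1)\Rightarrow\mathrm{Hid}(u+2).$$
Set $t_{r+1}=u+2$.

Thus, with probability $1-o(1)$, $\mathrm{Hid}(t,R)$ holds for some even $t\in[L]$. For any fixed even $t\in[L]$, Lemma 6(3) turns Alice's output into a guess for $\sigma_{t+1}$. This guess is a function of $\Pi_R$, $I_{t+1}$ and the maps. The probability that it is correct and $\mathrm{Hid}(t,R)$ holds is therefore at most $\lambda2^{-m}$. The sum over $t$ is $o(1)$, since $m\ge d^6$. ∎

We can now prove the main theorem.

**Theorem 13.** *Let $1\le R\le n/\log^{50}n$. Every randomized $R$-round protocol that solves the two-party core problem with probability at least $1/2$ on every market has cost $\Omega(n^2\log(n/R))$.*

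*Proof.* By Lemma 6(1), we can choose $N=2^d=\Theta(n)$ so that our market has at most $\lfloor n/2\rfloor$ agents. Fill both sides with agents who have empty proper lists and appear on no proper list.

Let $V$ be the largest power of two with $V^{48}\le N/(8(R+2))$. Since $n/R\ge\log^{50}n$, we have $V\ge d$ for large $n$, and $\log V=\Omega(\log(n/R))$. Add at most two empty rounds so that Alice starts and the number of rounds is even. This number is at most $L/8$.

Fix the protocol's coins so that it succeeds with probability at least $1/2$ on our distribution. By Lemma 12, its cost exceeds $N^2\log V/200$. ∎

### 3.6 A Deterministic Protocol with Optimal Communication

**Theorem 14.** *For $2\le R\le n/\log^{50}n$, the two-party core problem has a deterministic $R$-round protocol of cost $O(n^2\log(n/R))$.*

*Proof.* Put $z=\lceil\log n\rceil$. If $R<4z$, the parties exchange all lists. Otherwise put $k=\lceil4zn/R\rceil$ and divide the agents into $z$ groups of size at most $\lceil n/z\rceil$.

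The protocol works in stages. In a stage the groups take turns, using two rounds each. Every remaining agent of the current group announces further houses, in order of preference, until her $k$ favourite remaining houses are public. If fewer than $k$ houses remain, she makes all of them public. The parties then simulate TTC until at least $k$ more houses have left or the market is empty. There are at most $2z\lceil n/k\rceil\le R$ rounds.

It remains to encode the announcements. Call a remaining house *popular* if at least $n/z$ agents announced it before the current group's turn. Each agent has announced at most $k$ remaining houses, so at most $kz$ houses are popular. An announcement consists of a flag bit and either an index among the popular houses or, for an unpopular house, its full name.

A house is announced by name at most $n/z+\lceil n/z\rceil$ times, so names cost $O(n^2)$ bits in total. There are at most $n^2$ other announcements. Each costs $O(\log(kz))=O(\log(n/R))$ bits. ∎

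## 4 Distributed and Streaming Algorithms for Housing Markets

We now place each agent at a node of a synchronous network. She knows her own list and must output her house. Messages have $O(\log n)$ bits. All lower bounds in this section allow shared randomness and error probability $1/3$.

### 4.1 Message Complexity in a Complete Network

**Corollary 15.** *An algorithm that computes the core in $R\le n/\log^{51}n$ rounds sends $\Omega(n^2\log(n/R)/\log n)$ messages in expectation on some market. For $R\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$, this is $\Omega(n^2)$. The bound holds even if a link may carry any number of messages per round.*

*Proof.* Suppose that the expected number of messages is at most $M$ on every market. Alice and Bob simulate each round in two turns, listing the messages between their sides together with their endpoints. They give up if there are more than $6M$ such messages. The protocol succeeds with probability at least $1/2$ and costs $O(M\log n+R)$ bits. Apply Theorem 13. ∎

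In the broadcast model of [18], the same simulation costs only $O(n\log n)$ bits per round. In that model, Theorem 13 therefore excludes algorithms with $n/\log^{51}n$ rounds altogether.

For linearly many rounds, standard tools give the exact order. The lower bound below uses symmetrization [14] and the simulation of silent rounds from [13].

**Theorem 16.** *In a complete point-to-point network, the core can be computed deterministically in $O(n)$ rounds with $O(n^2/\log n)$ messages, at most one per link and round. Every algorithm with polynomially many rounds needs $\Omega(n^2/\log n)$ messages in expectation on some market.*

*Proof.* For the upper bound, one node runs path following. With each question it sends the $n$-bit vector of remaining houses, cut into $O(n/\log n)$ pieces that travel through distinct intermediate nodes. A question and its answer take three rounds. At the end, the node tells each agent her house.

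For the lower bound, put $k=\lfloor n/2\rfloor$. Deciding whether two sets $X,Y\subseteq[k]$ are disjoint needs $\Omega(k)$ bits with bounded error [9]. By the minimax principle, there is a distribution $\mu$ under which error $2/5$ needs $\Omega(k)$ bits. Let $\nu$ be $\mu$ conditioned on disjointness.

Take $k$ buyers and $k$ sellers, and an idle agent if $n$ is odd. Above her own house, buyer $i$ ranks exactly the sellers in a set $X_i$. A seller in $Y$ ranks exactly the buyers above her own house. Every other seller ranks her own house first.

Given $(X,Y)$, the parties choose a public uniform $i\in[k]$. Alice simulates buyer $i$ with $X_i=X$. Bob simulates all other agents, drawing the other buyers' sets independently from $\nu(\cdot\mid Y)$. If $Y$ has probability zero under $\nu$, he answers "intersecting" at once. The other buyers cannot trade, so buyer $i$ trades in the core exactly when $X\cap Y\ne\emptyset$.

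Suppose that the algorithm sends at most $M$ messages in expectation. When $(X,Y)\sim\nu$, the market is independent of $i$. The expected number of messages to or from buyer $i$ is then at most $2M/k$. If this number exceeds $30M/k$, the parties stop and answer "intersecting". Their error under $\mu$ is at most $1/3+1/15=2/5$.

To skip silent rounds, each party announces the next round in which it would send to the other if it heard nothing. They advance to the earlier of the two rounds. The simulation costs $O((M/k+1)\log n)$ bits, so $M=\Omega(k^2/\log n)$. ∎

### 4.2 Round Complexity in Sparse Networks

A lower bound for protocols with few rounds can be multiplied by a distance in the network. This idea appears in Nanongkai, Das Sarma and Pandurangan [11].

**Corollary 17.** *Consider a connected network with $n$ nodes and $O(n)$ links, each carrying one message per round in each direction. Suppose that two sets of at least $n/4$ nodes are at distance $D\ge1$. Then computing the core takes $\Omega(nD/\log^{50}n)$ rounds. In particular, the round complexity is $\tilde\Theta(n^2)$ on a path and $\tilde\Theta(n^{3/2})$ on a square grid.*

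*Proof.* Take a market with $2\lfloor n/4\rfloor$ agents. Place Alice's agents in the first set and Bob's in the second. All other nodes rank their own house first.

Let $U_i$ be the set of nodes at distance $i$ from the first set, and put $\Delta=\lceil D/3\rceil$. By averaging, there are $\alpha\in[0,\Delta)$ and $\beta\in[D-\Delta,D)$ such that $O(n/\Delta)$ links join $U_\alpha$ to $U_{\alpha+1}$, and $O(n/\Delta)$ links join $U_\beta$ to $U_{\beta+1}$. We have $\beta-\alpha+1\ge\Delta$.

Alice simulates the layers up to $\beta$ and reports the messages from $U_\alpha$ to $U_{\alpha+1}$. Bob simulates the layers above $\alpha$ and reports the messages from $U_{\beta+1}$ to $U_\beta$. A message reported by one party needs at least $\Delta$ rounds to affect those reported by the other. They can therefore report in batches of $\Delta$ rounds, with $O(n\log n)$ bits per batch.

An algorithm with $\tau$ rounds thus gives a protocol with $2\lceil\tau/\Delta\rceil$ rounds of $O(n\log n)$ bits each. Theorem 13 forces $\tau/\Delta=\Omega(n/\log^{50}n)$.

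For the upper bounds, run path following at the root of a breadth-first tree, and broadcast each removed cycle by pipelining. The number of rounds is $O(n)$ times the diameter. ∎

### 4.3 Pass Complexity in a Stream

**Corollary 18.** *Suppose that the preference lists arrive one after another in a stream. An algorithm that computes the core in $k\le n/\log^{51}n$ passes needs $\Omega\big((n^2/k)\log(n/k)\big)$ bits of memory. This is tight for $k\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$. With $\tilde O(n)$ memory, the optimal number of passes is $\tilde\Theta(n)$.*

*Proof.* Put Alice's lists before Bob's. An algorithm with $S$ bits of memory gives a $2k$-round protocol of cost $O(kS+n\log n)$, including the output. Theorem 13 gives the lower bounds.

Conversely, in each pass we can store every agent's $\lceil n/k\rceil$ favourite remaining houses, and then run TTC until that many houses have left. For any $k\le n$, this takes at most $k$ passes and $O((n^2/k)\log n)$ bits. ∎

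## 5 Conclusion

Two questions remain open. First, the two-party communication complexity of the core is $\Theta(n^2\log\log n)$ at $n/\log^{50}n$ rounds and $O(n\log n)$ at $2n$ rounds. We do not know where in this interval it falls, or how quickly.

Second, Corollary 15 does not exclude an $n^{1-\varepsilon}$-round algorithm in the unicast congested clique that sends $\Omega(n^2)$ messages. Excluding one would imply new circuit lower bounds [5]. Finding one would give a fast simulation of the adaptive computations of Section 3.3. Does such an algorithm exist?
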